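# Proxy Methods for Mixed Logits: Quasi-Polynomial Time Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of learning a mixture of $k$ multinomial logits on $n$ items by offering slates to users and observing their choices. The goal is to predict the choice distribution of every slate to total variation error $\varepsilon$. Earlier efficient algorithms treat two components or require nondegenerate ones. Our approach uses bridge functions from proximal causal learning, which express an unmeasured outcome through proxies without recovering the latent distribution. We prove two results. (i) **Algorithm**: every mixture can be learned in time $\exp(\operatorname{polylog}(nk/\varepsilon))$ with two rounds of queries, under no assumption on its parameters. (ii) **Lower bounds**: $n^{\Omega(\log n/\log\log n)}$ queries are necessary when $k=1/\varepsilon=n^2$, even if all item weights lie in $[1/2,3/2]$. With only one round, $2^{\Omega(n^{1/4})}$ queries are necessary.

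## 1 Introduction

The goal of choice modeling is to predict which item a user will select from an offered set, or *slate*. A multinomial logit (MNL) gives each item a weight and selects in proportion to the weights. One MNL cannot describe a population whose members disagree, so the standard model is a mixture with one MNL per latent user type. Such mixtures approximate every random utility model (McFadden and Train, 2000).

Chierichetti, Kumar and Tomkins (2018) gave a polynomial-time algorithm for uniform mixtures of two MNLs and left larger mixtures open. With many components there are two difficulties. Very different mixtures can produce nearly identical choices, so estimating the parameters first is not viable. Small slates are also insufficient: two mixtures can agree on all small slates and disagree on a large one. The learner must find the informative slates among exponentially many.

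Tsai et al. (2024) avoid the first difficulty in domain adaptation. For an outcome $Y$ and a proxy $W$ of a latent variable $U$, they use a *bridge function* $h$ with $\mathbb E[h(W)\mid U]=\mathbb E[Y\mid U]$. Averaging $h(W)$ then predicts $Y$ under any distribution of $U$, and that distribution is never estimated. We take $Y$ to be the choice on a slate that was never offered, and $W$ to be the choices on slates that were.

**Contributions.** We show that the complexity of learning an arbitrary mixture of MNLs on all slates is quasi-polynomial and is not polynomial.

1. From small slates we construct a quasi-polynomial family of proxy slates, and we prove that every slate has an approximate bridge function over this family (Theorem 4.2).
2. We estimate all these bridge functions by kernel ridge regression. This gives a quasi-polynomial-time learner (Theorem 5.2).
3. We prove that $\operatorname{poly}(n,k,1/\varepsilon)$ queries do not suffice, even with unlimited computation (Theorem 6.1), and that the second round is needed (Proposition 6.2).

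## 2 Related Work

**Mixtures of MNLs.** Chierichetti et al. (2018) recover a uniform two-component mixture from exact choice probabilities. Tang (2020) treats two components with a known mixing weight, under identifiability and boundedness assumptions. Oh and Shah (2014) allow more components under rank and incoherence conditions. These works recover parameters. We predict choices, and we impose no such conditions.

**Learning on all slates.** We use the query model and error criterion of Chierichetti et al. (2026), who learn a single MNL with $O(n\log n/\varepsilon^2)$ queries. For unrestricted mixtures with many components, the best published algorithm we know is the one for general random utility models (Chierichetti et al., 2024). It makes $\exp(n^{\Omega(1)})$ queries, to slates of size $\Theta(\sqrt n)$. Susan et al. (2022) learn mixtures of rankings in polynomial time when the frequent rankings are random. Lower bounds for general models do not directly apply to small mixtures, because subsampling the components introduces errors that polynomially many queries can detect.

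**Proximal causal inference.** Bridge functions go back to Kuroki and Pearl (2014) and Miao et al. (2018), with kernel estimators by Mastouri et al. (2021). Tsai et al. (2024) use them to transfer predictors between domains that differ in their latent distribution. In that literature the proxies are given and a completeness condition is assumed. Here the proxies must be constructed, and no completeness condition is used.

**Other tools.** Our conditioning argument is in the style of correlation rounding (Barak et al., 2011). The bridge construction adapts isolation (Valiant and Vazirani, 1986), probabilistic polynomials for OR (Beigel et al., 1991; Tarui, 1993), and Chebyshev approximation of inclusion–exclusion (Linial and Nisan, 1990). The predictor is an observable operator model (Jaeger, 2000). Hiding a moment-matching perturbation on a random subset follows lower bounds for product mixtures (Chen and Moitra, 2019).

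## 3 Problem Framework

A mixture of $k$ MNLs has mixing weights $w_u\ge0$ summing to one and item weights $a_u(j)>0$. For $i\in S\subseteq[n]$,

$$P(i\mid S)=\sum_{u=1}^k w_u\frac{a_u(i)}{\sum_{j\in S}a_u(j)}.$$

A *query* names a slate $S$ and returns an independent draw from $P(\cdot\mid S)$. A *round* is a batch of queries fixed before any of its answers are seen. A predictor $\hat P$ is *$\varepsilon$-accurate* if $\mathrm{TV}(\hat P(\cdot\mid S),P(\cdot\mid S))\le\varepsilon$ for every nonempty $S$.

**Parameters.** Let $N=2^\ell$ be the least power of two that is at least $\max(n,k,1/\varepsilon,N_0)$, where $N_0$ is a large absolute constant. Put $\eta=N^{-4}$. A type $u$ is *heavy* if $w_u\ge2^{-\ell^{26}}$. Lighter types are allowed. All implicit constants are absolute.

**The latent variable.** Draw $U\sim w$ and independent standard exponentials $E_1,\dots,E_n$. The item of $S$ with the smallest clock $E_j/a_U(j)$ has law $P(\cdot\mid S)$. Fix a *reference item* $i$, which we suppress in the notation. For $j\ne i$ and $S\subseteq[n]\setminus\{i\}$, define

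$$R_j=\mathbf 1\Big\{\frac{E_j}{a_U(j)}<\frac{E_i}{a_U(i)}\Big\},\qquad Z_S=\prod_{j\in S}(1-R_j),\qquad M(S)=\mathbb E Z_S=P(i\mid S\cup\{i\}).$$

Our latent variable is $V=(U,E_i)$. We call $v=(u,\tau)$ heavy if $u$ is heavy. Given $V=v$, the $R_j$ are independent, with

$$\Pr(R_j=0\mid V=v)=e^{-\theta_v(j)},\qquad \theta_v(j)=\tau\,a_u(j)/a_u(i).\tag{3.1}$$

Each user sees only one slate. Second moments can nevertheless be estimated, because

$$Z_SZ_T=Z_{S\cup T},\qquad\text{so}\qquad \mathbb E[Z_SZ_T]=M(S\cup T).\tag{3.2}$$

## 4 Identification with Proxy Slates

### 4.1 Finding Proxies from Multiple Domains

A *cut for $(u,i)$* is a set that contains every $j$ with $a_u(j)\le a_u(i)$ and no $j$ with $a_u(j)\ge16a_u(i)$. We first build a list that contains cuts for all heavy types. We will not need to know which members of the list they are.

Let $d=4\ell^{26}$. For a reference item $i$, a *domain* is an event $\mathcal E=\{R_j=z_j\text{ for all }j\in J\}$, where $J\subseteq[n]\setminus\{i\}$, $|J|\le d$ and $z\in\{0,1\}^J$. Conditioning on $\mathcal E$ is a latent shift. It changes the law of $V$ and preserves the law of the remaining $R_j$ given $V$.

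Substituting $R_j=1-Z_{\{j\}}$ and expanding writes

$$\gamma_j(\mathcal E)=\mathbb E[\mathbf 1_{\mathcal E}(1-2R_j)]$$

as a linear combination of values $M(S)$ with $|S|\le d+1$. The absolute values of the coefficients sum to at most $3\cdot2^d$. Let $\hat\gamma_j(\mathcal E)$ be the plug-in estimate. The list $\mathcal A$ consists of $\emptyset$ and, for every $i$ and $\mathcal E$, the set

$$\{i\}\cup\{j\ne i:\hat\gamma_j(\mathcal E)>0\}.$$

Thus $|\mathcal A|\le1+n(2n)^d=2^{O(\ell^{27})}$.

**Proposition 4.1.** *Suppose that, for every reference item, all $M(S)$ with $|S|\le d+1$ are estimated to within $2^{-3d}$. Then $\mathcal A$ contains a cut for $(u,i)$ for every heavy $u$ and every $i$.*

The proof is in Appendix A.

### 4.2 Existence of Bridge Functions

Fix $i$. A *piece* is a singleton $\{j\}$ with $j\neq i$, or a set $((A\setminus A')\cap I)\setminus\{i\}$, where $A,A'\in\mathcal A$ and $I$ is an interval of integers. The *proxy family* $\mathcal B$ consists of all unions of at most $\ell^{37}$ pieces, including $\emptyset$. Its size is $b=|\mathcal B|\le2^{O(\ell^{64})}$.

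**Theorem 4.2.** *Suppose the conclusion of Proposition 4.1 holds. For every $S\subseteq[n]\setminus\{i\}$ there is $h_S=\sum_{B\in\mathcal B}c_BZ_B$ such that*

$$\|c\|_1\le2^{\ell^{37}},\qquad \mathbb E(h_S-Z_S)^2\le\eta^2.$$

*The second bound also holds conditionally on $V=v$, for every heavy $v$.*

The proof is in Appendix B. The bridge function is a product of two factors. The first uses the proxies to remove latent values under which many items of $S$ beat $i$. The second is a Chebyshev polynomial in the number of such items, and is accurate when that number is small. Its degree grows only as the square root of the range that it covers. This allows the first factor to suppress its growth outside that range.

## 5 Kernel Estimation of the Bridge Functions

We cannot regress each $Z_S$ on the proxies directly, since every $S$ would need new queries. Instead we add one item at a time, using regression operators shared by all slates.

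**Notation.** Define the $b\times b$ Gram matrices and the ridge parameter

$$G=[M(B\cup B')]_{B,B'\in\mathcal B},\qquad G_j=[M(B\cup B'\cup\{j\})]_{B,B'\in\mathcal B},\qquad \lambda=\eta^2\,4^{-\ell^{37}}.$$

**First round.** Make the estimates required by Proposition 4.1 and form $\mathcal A$.

**Second round.** For each reference item $i$, estimate all entries of $G$ and $G_j$, $j\ne i$, to within $\xi=\eta\lambda^3/(8b^3)$. Set

$$\hat K_j=(\hat G+\lambda I)^{-1}\hat G_j .$$

**Prediction.** For $S=\{j_1<\dots<j_s\}$, let $e_\emptyset$ be the coordinate vector of $\emptyset\in\mathcal B$ and put

$$\tilde M(S)=e_\emptyset^\top\,\hat G\,\hat K_{j_s}\cdots\hat K_{j_1}\,e_\emptyset .$$

Given a slate, compute this estimate with each of its items as the reference item. Replace negative values by zero and normalize.

**Proposition 5.1.** *If both rounds reach the stated accuracy, then $|\tilde M(S)-M(S)|\le3n\eta$ for all $i$ and $S$.*

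**Theorem 5.2.** *For every mixture of $k$ MNLs and every $\delta\in(0,1/2)$, this two-round procedure returns an $\varepsilon$-accurate predictor with probability at least $1-\delta$. Its number of queries, its running time, and the time for each prediction are at most*

$$\exp\big(O(\log^{64}(2nk/\varepsilon))\big)\cdot\operatorname{polylog}(1/\delta).$$

Both proofs are in Appendix C. The bound does not depend on the ratios of item weights, the smallest mixing weight, or any separation between types.

## 6 Lower Bounds

Logarithms are to base two.

**Theorem 6.1.** *Let $n$ be sufficiently large, $k=n^2$ and $\varepsilon=n^{-2}$. Suppose an adaptive learner makes at most $q$ queries and is $\varepsilon$-accurate with probability at least $2/3$ on every mixture of $k$ MNLs with item weights in $[1/2,3/2]$. Then*

$$q\ \ge\ \tfrac1{24}\,n^{\lfloor\log n/(30\log\log n)\rfloor-1}.$$

The proof, in Appendix D, hides a latent shift that is essentially visible only on slates containing a secret set. The shift must keep the mixing weights nonnegative, and the rest of the mixture must conceal every possible secret set with few components. We show that components perturbing one item each are enough for both purposes.

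**Proposition 6.2.** *For $k=n$ and $\varepsilon=1/20$, every one-round learner with success probability $2/3$ makes $2^{\Omega(n^{1/4})}$ queries.*

The proof is in Appendix E.

## 7 Discussion

Bridge functions allow all choice probabilities of a mixed logit to be learned in quasi-polynomial time, without estimating its mixing distribution. Theorem 6.1 rules out a polynomial bound.

Two limitations remain. First, the powers of the logarithm in our upper and lower bounds do not match. We have not optimized the power 64, and the algorithm is not practical. Second, the output is a product of matrices and need not itself be a mixture of MNLs.

## A Proof of Proposition 4.1

Fix a heavy $u$ and a reference item $i$. Give $j\ne i$ the label $z_j=0$ if $a_u(j)\le a_u(i)$, and $z_j=1$ if $a_u(j)\ge16a_u(i)$. Leave the other items unlabelled.

Let $\Omega=\{U=u,\ 1/8\le E_i\le1/4\}$, so $\Pr(\Omega)\ge w_u/10$. On $\Omega$, label 0 implies $\theta_V(j)\le1/4$, and label 1 implies $\theta_V(j)\ge2$.

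For a set $J$ of labelled items, let $\mathcal E_J=\{R_j=z_j\text{ for all }j\in J\}$. By (3.1) and conditional independence, every labelled $j$ satisfies

$$\Pr(R_j=z_j\mid\mathcal E_J,\Omega)\ge3/4.$$

Start with $J=\emptyset$. While some labelled $j$ has $\Pr(R_j=z_j\mid\mathcal E_J)\le3/5$, add it to $J$. By Bayes' rule, each addition multiplies $\Pr(\Omega\mid\mathcal E_J)$ by at least $5/4$. The process therefore stops within $\log_{5/4}(10/w_u)\le d$ steps.

At that point $\Pr(\mathcal E_J)\ge(w_u/10)(3/4)^d\ge2^{-d}$. Hence $\gamma_j(\mathcal E_J)>2^{-d}/5$ for label 0, and $\gamma_j(\mathcal E_J)<-2^{-d}/5$ for label 1. The estimation error is at most $3\cdot2^{-2d}$, so these signs are estimated correctly. The set listed for $\mathcal E_J$ is a cut for $(u,i)$. ∎

## B Construction of the Bridge Functions

Fix $i$ and $S$. Put

$$m=\ell^{30},\qquad L=8\ell,\qquad H=10L^2,\qquad \mu_v=\sum_{j\in S}\min(1,\theta_v(j)).$$

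Call a heavy $v$ *low* if $\mu_v\le m$, and *high* if $\mu_v\ge m\ell^2$.

We work with polynomials in the variables $Z_C$, where $C$ is a piece. The *norm* of a polynomial is the sum of the absolute values of its coefficients. It is subadditive and submultiplicative, and it bounds the polynomial's values. By (3.2), it suffices to construct $h_S$ with degree at most $\ell^{37}$ and norm at most $2^{\ell^{37}}$. The construction may depend on the true mixture, because the algorithm never carries it out.

### B.1 Tests That Separate Latent Values

For each heavy $u$ and each item $j$, fix a cut $A_{u,j}\in\mathcal A$. A *test* is a triple $x=(A,A',c)$ in which each of $A,A'$ is one of these cuts or is empty, $c$ is a positive integer, and $F=(A\setminus A')\setminus\{i\}$ has at least $mc$ elements. The set $X$ of tests has size at most $(N^2+1)^2N\le N^6$.

Split the first $mc$ elements of $F$ into consecutive runs $C_1,\dots,C_m$ of size $c$. These runs are disjoint pieces. Define

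$$Y_x=\frac1m\sum_{t=1}^m(1-Z_{C_t}),\qquad g_x(v)=\mathbb E[Y_x\mid V=v].$$

Let $\mathcal C$ be the event that $|Y_x-g_x(V)|\le1/H$ for all $x\in X$. The summands of $Y_x$ are independent given $V$, so Hoeffding's inequality gives

$$\Pr(\mathcal C^c\mid V=v)\le2N^6e^{-2m/H^2}=2^{-\Omega(\ell^{26})}.\tag{B.1}$$

**Lemma B.1.** *If $v$ is low and $v'$ is high, some test $x$ has $g_x(v)\le1/4$ and $g_x(v')\ge3/4$.*

*Proof.* Let $u,u'$ be the types of $v,v'$, and write $\theta=\theta_v$ and $\theta'=\theta_{v'}$. Items of $S$ with $\theta'(j)<1/N$ contribute at most 1 to $\mu_{v'}$. For every other $j\in S$, let $\beta(j)\in\{1,1/2,\dots,2^{-\ell}\}$ be the largest power of two not exceeding $\min(1,\theta'(j))$. Such an item contributes at most $2\beta(j)$.

The items with $\theta(j)>2^{-11}\beta(j)$ contribute at most $2^{12}\mu_v\le2^{12}m$ in total. The remaining items contribute at least $m\ell^2-2^{12}m-1\ge64m(\ell+1)$. Hence, for some $\beta$, there is $S'\subseteq S$ with

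$$|S'|\ge32m/\beta,\qquad \theta\le2^{-11}\beta\ \text{ and }\ \theta'\ge\beta\ \text{ on }S'.$$

Let $j$ maximize $\theta$ on $S'$, and take $A=A_{u,j}$. Then $S'\subseteq A$, and $\theta\le\beta/128$ on $A$.

Let $j'$ maximize $\theta'$ among the items of $[n]$ with $\theta'\le\beta/16$, and take $A'=A_{u',j'}$. If there is no such item, take $A'=\emptyset$. Then $A'$ is disjoint from $S'$, and $\theta'>\beta/16$ outside $A'$.

Thus $F\supseteq S'$, and $x=(A,A',32/\beta)$ is a test. On each of its runs, $\theta$ sums to at most $1/4$ and $\theta'$ sums to at least 2. The claim follows from (3.1). ∎

### B.2 A Polynomial That Tolerates Unreliable Inputs

A thresholded test is unreliable when its mean is near the threshold. We handle this by using $L$ nested thresholds at once.

**Lemma B.2.** *Let $\mathcal I$ and $\Sigma$ be sets of size at most $2^L$. For each $\nu\in\Sigma$, let $I_0(\nu)\subseteq\dots\subseteq I_L(\nu)\subseteq\mathcal I$. Call a real array $(y_{x,s})_{x\in\mathcal I,\,s\in[L]}$ consistent with $\nu$ if*

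$$y_{x,s}=1\ \text{ for }x\in I_{s-1}(\nu),\qquad y_{x,s}=0\ \text{ for }x\notin I_s(\nu).$$

*There are $s_t\in[L]$ and $T_t\subseteq\mathcal I$ such that*

$$\mathrm{NOR}(y)=\prod_{t=1}^{32L^3}\Big(1-\sum_{x\in T_t}y_{x,s_t}\Big)$$

*has the following property. For every $\nu$ and every $y$ consistent with $\nu$, it equals 0 if $I_0(\nu)\ne\emptyset$, and it equals 1 if $I_L(\nu)=\emptyset$.*

*Proof.* The second case holds for any choice. For the first, draw the pairs $(s_t,T_t)$ independently. Choose $s_t$ uniformly in $[L]$ and $p$ uniformly in $\{2^{-1},\dots,2^{-L-1}\}$, and put each element in $T_t$ independently with probability $p$.

Suppose $I_0(\nu)\ne\emptyset$. Since $|\mathcal I|\le2^L$, some $s$ has $|I_s|\le2|I_{s-1}|$. With probability at least $1/(2L^2)$, we have $s_t=s$ and $p|I_s|\in(1/4,1/2]$. Given this, $T_t\cap I_s$ consists of exactly one element, lying in $I_{s-1}$, with probability

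$$|I_{s-1}|\,p\,(1-p)^{|I_s|-1}\ge1/16.$$

In that case the $t$-th factor vanishes on every array consistent with $\nu$. All $32L^3$ trials fail with probability at most $e^{-L}$. A union bound over $\Sigma$ finishes the proof. ∎

**Lemma B.3.** *There is a polynomial $\Phi$ of degree $O(\ell^{36})$ and norm $2^{O(\ell^{36})}$ such that $|\Phi|\le2^{O(\ell^7)}$ always. On $\mathcal C$, it equals 1 if $V$ is low and 0 if $V$ is high.*

*Proof.* The *signature* of a heavy $v$ is $(\lfloor Hg_x(v)\rfloor)_{x\in X}$. For fixed $u$, each coordinate is nondecreasing in $\tau$ and lies in $\{0,\dots,H\}$. So the set $\Sigma$ of signatures has size at most $k(H|X|+1)\le2^L$. If $V$ has signature $\nu$ and $\mathcal C$ holds, then $|HY_x-\nu_x|<2$ for all $x$.

For $\sigma\in\Sigma$ and $r\ge0$, apply Lemma B.2 with $\mathcal I=X$ and

$$I_s(\nu)=\{x:|\nu_x-\sigma_x|>r+4(L-s)\},\qquad y_{x,s}=\mathbf 1\{|HY_x-\sigma_x|>r+4(L-s)+2\}.$$

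On $\mathcal C$, this array is consistent with the signature $\nu$ of $V$. Call the resulting product $\psi_{\sigma,r}$. On $\mathcal C$, it equals 1 if $\|\nu-\sigma\|_\infty\le r$ and 0 if $\|\nu-\sigma\|_\infty>r+4L$.

Apply Lemma B.2 again. This time $\mathcal I$ is the set of signatures of low values, and

$$I_s(\nu)=\{\sigma\in\mathcal I:\|\nu-\sigma\|_\infty\le4Ls\},\qquad y_{\sigma,s}=\psi_{\sigma,\,4L(s-1)}.$$

This array is also consistent with $\nu$ on $\mathcal C$. Let $\Phi=1-\mathrm{NOR}(y)$.

If $V$ is low, then $\nu\in I_0(\nu)$, so $\Phi=1$. If $V$ is high, Lemma B.1 shows that $\nu$ is at distance more than $H/2-1\ge4L^2$ from every member of $\mathcal I$. Then $I_L(\nu)=\emptyset$, so $\Phi=0$.

The inner inputs $y_{x,s}$ always lie in $\{0,1\}$. Hence $|\psi_{\sigma,r}|\le2^{O(L^4)}$ and $|\Phi|\le2^{O(L^7)}$.

Each inner input is a Boolean function of $m$ variables $Z_C$. Summing the indicators of its satisfying assignments represents it with degree at most $m$ and norm at most $3^m$. The two products give degree $O(mL^6)$ and norm $2^{O(mL^6)}$. ∎

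### B.3 Proof of Theorem 4.2

The Chebyshev polynomial $T_D$ satisfies $|T_D|\le1$ on $[-1,1]$ and $T_D(1+t)\ge\frac12(1+\sqrt{2t})^D$ for $t\ge0$. The absolute values of its coefficients sum to at most $3^D$. Put $Q=4m\ell^2=4\ell^{32}$ and $D=\ell^{24}$, and define

$$R=\sum_{j\in S}R_j,\qquad p(z)=\frac{T_D(1+(1-z)/Q)}{T_D(1+1/Q)},\qquad h_S=\Phi\cdot p(R).$$

Then $p(0)=1$, and $|p|\le2^{-\Omega(\ell^8)}$ on $[1,Q]$. As a polynomial in the singleton variables, $p(R)$ has degree at most $D$ and norm at most $(12N)^D=2^{O(\ell^{25})}$. By Lemma B.3, $h_S$ has the required degree and norm, and

$$|h_S-Z_S|\le2^{O(\ell^{25})}\quad\text{always}.\tag{B.2}$$

Condition on a heavy $V=v$. If $v$ is not low, then $\Pr(R=0\mid v)\le e^{-\mu_v}\le e^{-m}$. If $v$ is not high, then

$$\Pr(R>Q\mid v)\le e^{-Q}\,\mathbb E[e^R\mid v]\le e^{(e-1)\mu_v-Q}\le e^{-m}.$$

Exclude whichever of these two events apply, together with $\mathcal C^c$. By (B.1), the excluded probability is $2^{-\Omega(\ell^{26})}$. Recall that $Z_S=\mathbf 1\{R=0\}$. Three cases remain.

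- If $v$ is low, then $\Phi=1$ and $R\le Q$. Hence $|h_S-Z_S|\le2^{-\Omega(\ell^8)}$.
- If $v$ is high, then $\Phi=0$ and $R\ge1$. Hence $h_S=Z_S=0$.
- Otherwise $1\le R\le Q$. Hence $Z_S=0$ and $|h_S|\le2^{O(\ell^7)-\Omega(\ell^8)}$.

Using (B.2) on the excluded event gives $\mathbb E[(h_S-Z_S)^2\mid v]\le2^{-\Omega(\ell^8)}\le\eta^2/2$.

The types that are not heavy have total probability at most $N2^{-\ell^{26}}$. By (B.2), they contribute at most $\eta^2/2$ to the unconditional error. ∎

## C Analysis of the Estimator

### C.1 Proof of Proposition 5.1

Let $W:\mathbb R^{\mathcal B}\to L^2$ be the map $Wc=\sum_Bc_BZ_B$, so $\|W\|\le\sqrt b$. Let $Z_j$ denote multiplication by $Z_{\{j\}}$, which is a contraction on $L^2$. By (3.2), $G=W^*W$ and $G_j=W^*Z_jW$. Put

$$K_j=(G+\lambda I)^{-1}G_j,\qquad \Pi=W(G+\lambda I)^{-1}W^*,$$

so that $WK_j=\Pi Z_jW$. The singular value decomposition of $W$ gives

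$$0\preceq\Pi\preceq I,\qquad \|(I-\Pi)W\|\le\sqrt\lambda/2,\qquad \|(G+\lambda I)^{-1}W^*\|\le1/(2\sqrt\lambda).$$

By Theorem 4.2, every $T\subseteq[n]\setminus\{i\}$ therefore satisfies

$$\|(I-\Pi)Z_T\|\le\eta+2^{\ell^{37}}\sqrt\lambda/2\le2\eta.\tag{C.1}$$

The errors in $\hat G$ and $\hat G_j$ have operator norm at most $b\xi\le\lambda/2$, and $\|G_j\|\le b$. The resolvent identity gives

$$\|\hat K_j-K_j\|\le\frac{2b\xi}{\lambda}+\frac{2b^2\xi}{\lambda^2}\le\frac{\eta\lambda}{2b}.\tag{C.2}$$

Let $S_t=\{j_1,\dots,j_t\}$, $c_0=e_\emptyset$ and $c_t=\hat K_{j_t}c_{t-1}$. We show by induction that

$$\|Wc_t-Z_{S_t}\|\le3t\eta,\qquad \|c_t\|_2\le2/\sqrt\lambda.$$

Both bounds hold at $t=0$. For the inductive step, put $c'=K_{j_t}c_{t-1}$. Since $\|Wc_{t-1}\|\le2$, we have $\|c'\|_2\le1/\sqrt\lambda$. Also,

$$Wc'-Z_{S_t}=\Pi Z_{j_t}(Wc_{t-1}-Z_{S_{t-1}})-(I-\Pi)Z_{S_t}.$$

By (C.1), this has norm at most $3(t-1)\eta+2\eta$. By (C.2), $\|c_t-c'\|_2\le\eta/b$, and so $\|W(c_t-c')\|\le\eta$. This proves both bounds at $t$.

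Finally, $e_\emptyset^\top Gc_s=\mathbb E[Wc_s]$ is within $3s\eta$ of $M(S)$. Replacing $G$ by $\hat G$ adds at most $2\xi\sqrt{b/\lambda}\le\eta$. Since $s\le n-1$, the claim follows. ∎

### C.2 Proof of Theorem 5.2

On any slate, the estimates have $\ell_1$ error at most $3n^2\eta$. Clipping does not increase this error, and normalizing at most doubles it. The total variation error is thus at most $3N^{-2}\le\varepsilon$.

The two rounds estimate $2^{O(\ell^{64})}$ probabilities, each to accuracy $2^{-O(\ell^{64})}$, from fresh queries. Hoeffding's inequality and a union bound give the stated number of queries. The remaining work is enumeration of $\mathcal A$ and $\mathcal B$, followed by rational arithmetic on $b\times b$ matrices. ∎

## D Proof of Theorem 6.1

Notation in this appendix is local. We use Markov's inequality: a real polynomial $p$ of degree at most $D$ satisfies $\|p'\|\le D^2\|p\|$, where $\|\cdot\|$ is the supremum norm on $[-1,1]$. Let $d,D\ge2$ and $\kappa=(2D)^{12}$.

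### D.1 Nonnegative Polynomials Are Controlled by the Axes

**Lemma D.1.** *Let $F(x,y)=x\,p(x+y)+y\,q(x+y)+\alpha(x)+\beta(y)$, where $p,q$ have degree less than $D$ and $\alpha,\beta$ have degree at most $D$. Suppose $F\ge0$ on the diamond $|x|+|y|\le1$. Let $M$ be its maximum on the diamond, and $M_1$ its maximum on the two axes within the diamond. Then $M\le\kappa M_1$.*

*Proof.* Define

$$f(x,y)=F(x,y)-F(x,0)-F(0,y)+F(0,0)=x[p(x+y)-p(x)]+y[q(x+y)-q(y)].$$

Then $M\le2M_1+\max|f|$. Let $g_1(s)=\partial_yf(s,0)$, $g_2(s)=\partial_xf(0,s)$ and $\Gamma=\max(\|g_1\|,\|g_2\|)$.

We first bound $f$ in terms of $\Gamma$. The function $f$ is unchanged if we add constants to $p$ and $q$, or add $cs$ to $p(s)$ while subtracting it from $q(s)$. So assume $p(0)=q(0)=0$ and $p'(0)=q'(0)$. Then $g_1=sp'+q$ and $g_2=p+sq'$, which gives

$$g_1+g_2=\big(s(p+q)\big)',\qquad g_1-g_2=s^2\Big(\frac{p-q}{s}\Big)'.$$

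The first identity yields $\|p+q\|\le2\Gamma$. By the second, $g_1-g_2$ vanishes to second order at 0. Taylor's theorem and Markov's inequality then give

$$|(g_1-g_2)(s)|/s^2\le\tfrac12\|(g_1-g_2)''\|\le D^4\Gamma.$$

Since $(p-q)/s$ vanishes at 0, integration gives $\|p-q\|\le D^4\Gamma$. Thus $\|p\|,\|q\|\le D^4\Gamma$, and $|f|\le2D^4\Gamma$ on the diamond.

We next bound $\Gamma$ using nonnegativity. In the coordinates $(x+y,x-y)$ the diamond is a square, so Markov's inequality gives $|\partial_y^2F|\le4D^4M$. Put $t=1/(32D^8)$. For $|s|\le1-t$,

$$0\le F(s,\pm t)\le M_1\pm t\,\partial_yF(s,0)+2t^2D^4M.$$

Hence $|\partial_yF(s,0)|\le M_1/t+2tD^4M$ on that interval. Because $tD^2\le1/2$, Markov's inequality extends this bound to $[-1,1]$ at the cost of a factor 2.

Now $g_1(s)=\partial_yF(s,0)-\partial_yF(0,0)$, and the same argument applies to $g_2$. So $\Gamma\le4M_1/t+8tD^4M$. Altogether,

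$$M\le(2+256D^{12})M_1+M/2,$$

which implies $M\le\kappa M_1$. ∎

Let $\mathcal K=\{\sigma\in\mathbb R^d:\|\sigma\|_1\le1\}$ and $\sigma(T)=\sum_{j\in T}\sigma_j$. Define

$$\mathcal F=\operatorname{span}\big(\{1\}\cup\{\sigma_i\,\sigma(T)^r:\ i\in T\subseteq[d],\ 0\le r<D\}\big).$$

This space contains $\sigma(T)^r$ for $r\le D$, and $\dim\mathcal F\le1+d2^dD$.

Let $\mathcal G$ be the grid of $2D^2+1$ equally spaced points in $[-1,1]$. Let $\nu_0$ be the law of $ge_j$, where $g\in\mathcal G$ and $j\in[d]$ are independent and uniform.

**Lemma D.2.** *If $F\in\mathcal F$ is nonnegative on $\mathcal K$, then $\max_{\mathcal K}F\le d\kappa^d\,\mathbb E_{\nu_0}F$.*

*Proof.* Let $M_r$ be the maximum of $F$ over points of $\mathcal K$ with at most $r$ nonzero coordinates. Take a point with exactly $r\ge2$ nonzero coordinates. Free two of them and fix all others. The resulting slice of $\mathcal K$ is a diamond, which we rescale to radius one.

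On this slice $F$ has the form in Lemma D.1. Indeed, a generator whose set $T$ contains both free coordinates is a polynomial in their sum, multiplied by one of them or by a constant. Every other generator depends on at most one of them, since $i\in T$. Points on the axes of the slice have at most $r-1$ nonzero coordinates. Hence $M_r\le\kappa M_{r-1}$.

Every point of $[-1,1]$ is within $1/(2D^2)$ of $\mathcal G$. By Markov's inequality, the maximum on an axis is at most twice the maximum on its grid. Thus $M_1\le2d|\mathcal G|\,\mathbb E_{\nu_0}F\le d\kappa\,\mathbb E_{\nu_0}F$. ∎

### D.2 The Hidden Shift

Define

$$\Delta F=2^{-d}\sum_{T\subseteq[d]}(-1)^{|T|}F(\mathbf 1_T/d).$$

Then $|\Delta F|\le\max_{\mathcal K}|F|$. Also, $\Delta F=0$ whenever $F$ does not depend on some coordinate. In particular, $\Delta$ annihilates polynomials of degree less than $d$.

**Lemma D.3.** *There is a probability measure $\nu_1$ on $\mathcal K$, with at most $\dim\mathcal F$ atoms, such that*

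$$\mathbb E_{\nu_1}F=\mathbb E_{\nu_0}F+\frac{\Delta F}{d\kappa^d}\qquad\text{for all }F\in\mathcal F.$$

*Proof.* The right side is a linear functional $\Lambda$ with $\Lambda(1)=1$. By Lemma D.2, $\Lambda(F)\ge0$ whenever $F\ge0$ on $\mathcal K$. Hence $\Lambda(F)\ge\min_{\mathcal K}F$ for all $F\in\mathcal F$. By the separation theorem, $\Lambda$ lies in the compact convex hull of the evaluations at points of $\mathcal K$. These evaluations lie in an affine hyperplane, so Carathéodory's theorem gives the bound on the number of atoms. ∎

### D.3 The Query Bound

Take $d=\lfloor\log n/(30\log\log n)\rfloor$ and $D=\lceil d\log n\rceil$. For large $n$ we have $2D\le\log^2n$, and so $\kappa^d\le n^{0.8}$.

**The models.** The mixture $P_0$ draws $j\in[n]$ and $g\in\mathcal G$ uniformly. It gives item $j$ weight $1+g/2$ and all other items weight 1.

For a $d$-subset $A\subseteq[n]$, identify $\mathbb R^A$ with $\mathbb R^d$ and set $\sigma_j=0$ outside $A$. The components of $P_0$ with $j\in A$ have total mass $d/n$. Their item weights are $1+\sigma/2$ with $\sigma\sim\nu_0$. Define $P_A$ by replacing $\nu_0$ with $\nu_1$ in this part of the mixture. Each model has at most $n|\mathcal G|+\dim\mathcal F\le n^2$ components, with item weights in $[1/2,3/2]$.

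For $i\in S$ and $s=|S|$, the choice probability at $\sigma$ is

$$\phi_{i,S}(\sigma)=\frac{2+\sigma_i}{2s+\sigma(S\cap A)}=\sum_{r\ge0}\frac{(2+\sigma_i)(-\sigma(S\cap A))^r}{(2s)^{r+1}}.$$

The terms with $r<D$ belong to $\mathcal F$. The others sum to at most $3\cdot2^{-D}\le3n^{-d}$ in absolute value. Lemma D.3 therefore gives

$$\Big|P_A(i\mid S)-P_0(i\mid S)-\frac{\Delta\phi_{i,S}}{n\kappa^d}\Big|\le9n^{-d}.\tag{D.1}$$

**One slate separates the models.** Let $S=A\cup\{i\}$ with $i\notin A$. The identity $\sum_t(-1)^t\binom dt/(x+t)=d!/\prod_{t=0}^d(x+t)$ gives

$$\Delta\phi_{i,S}=\frac{2^{1-d}\,d\cdot d!}{\prod_{t=0}^d(2d(d+1)+t)}\ge(\log n)^{-2(d+1)}\ge n^{-0.1}.$$

By (D.1), the models differ on this slate by at least $n^{-1.9}-9n^{-d}>2\varepsilon$. No predictor is $\varepsilon$-accurate for both. For every $A$, the learner's transcripts under $P_0$ and $P_A$ must therefore be at total variation distance at least $1/3$.

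**Each query reveals little.** Fix a slate $S$ of size $s$, and draw $A$ uniformly. If $A\not\subseteq S$, then $\Delta\phi_{i,S}=0$. If $A\subseteq S$, then $\Delta$ annihilates the terms with $r\le d-2$, so $|\Delta\phi_{i,S}|\le6(2s)^{-d}$. Since $\Pr(A\subseteq S)\le(s/n)^d$, (D.1) gives

$$\mathbb E_A\,\mathrm{TV}\big(P_A(\cdot\mid S),P_0(\cdot\mid S)\big)\le\frac s2\big(6(2n)^{-d}+9n^{-d}\big)\le8n^{1-d}.$$

Couple the runs under $P_0$ and $P_A$ with the same internal randomness, and couple their answers maximally until they first differ. The slates queried under $P_0$ have a law that does not depend on $A$. So, on average over $A$, the runs differ with probability at most $8qn^{1-d}$. This must be at least $1/3$, which gives $q\ge n^{d-1}/24$. ∎

## E Proof of Proposition 6.2

For large $n$, put $r=\lfloor(n-1)/2\rfloor$, $s=\lfloor(r/200)^{1/4}\rfloor$ and $I=[1/r,1/s^2]$. Let $\phi_t(\beta)=1/(1+t\beta)$ on $I$. We first show that $\phi_r$ is at uniform distance at least $1/16$ from $\operatorname{span}(\phi_0,\dots,\phi_s)$.

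Suppose some $f$ in this span were closer. Write $f=p/g$, where $g=\prod_{t=1}^s(1+t\beta)$ and $\deg p\le s$. On $I$ we have $1\le g\le e$, $0\le g'/g\le s^2$ and $|f|\le1$. The interval has length at least $1/(2s^2)$, so Markov's inequality gives $|p'|\le4es^4$. Hence $|f'|\le12s^4$. But then

$$1/8\le f(1/r)-f(3/r)\le24s^4/r<1/8,$$

a contradiction.

By Hahn–Banach duality, some signed measure of total variation one annihilates $\phi_0,\dots,\phi_s$ and integrates $\phi_r$ to at least $1/16$. Since $\phi_0=1$, its positive and negative parts each have mass $1/2$. Doubling them gives probability measures $\nu^+$ and $\nu^-$ that agree on $\phi_0,\dots,\phi_s$ and differ by at least $1/8$ on $\phi_r$. By Carathéodory's theorem, we may take each to have at most $s+2\le n$ atoms.

Draw a uniform $r$-subset $A\subseteq[n-1]$. The mixture $P_A^\pm$ draws $\beta\sim\nu^\pm$. It gives item $n$ weight 1, items of $A$ weight $\beta$, and all other items weight $n2^s$. The two mixtures differ by at least $1/8>2\varepsilon$ on $A\cup\{n\}$. A successful learner must therefore have transcripts at distance at least $1/3$ under them.

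On a slate that contains an item outside $A\cup\{n\}$, both choice laws are within $2^{-s}$ of the uniform law on such items. On a slate inside $A\cup\{n\}$, they coincide unless the slate has more than $s$ items of $A$. A fixed slate falls in this last case with probability at most $2^{-s}$ over $A$.

So for $q$ slates chosen in advance, the average distance between the transcripts is at most $3q2^{-s}$. This gives $q\ge2^s/9$. ∎
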